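# Tracking Control Using Broadcast Signals Beyond Positive Realness and Constant Reference Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Deterministic broadcast control drives a plant output to a reference by means of switching agents that receive only the tracking error. The existing guarantee, due to Amano, Jimbo, and Fujimoto, requires a strictly positive real plant and a reference generated by a constant input. This paper relaxes both requirements without changing the two-valued agents. The plant may be any stable single-input single-output system that satisfies a multiplier condition, which admits phase leads arbitrarily close to 180°. For strictly proper plants, the reference input may also vary arbitrarily in an explicit band set by the asymmetry of the gains. The error then vanishes in finite time if the band lies between two adjacent levels of the total input and satisfies a cross-ratio bound. Two converse results are proved. The band cannot be enlarged for the class of strictly positive real plants. The multiplier condition is necessary if tracking is required for all admissible gains and constant reference inputs, and under plant perturbations of small phase and unrestricted gain. Finally, the earlier theorem for smooth agents is shown to be false as stated, and a corrected version is proved for the larger plant class.

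*Index Terms*—Broadcast control, finite-time convergence, multipliers, positive realness, tracking control

## I. INTRODUCTION

Generators feeding one grid, motors on a common shaft, and rotors carrying one payload are multi-agent systems in which many actuators share a single task. Communication among the actuators is costly. It is therefore attractive to send one signal to all of them and let each choose its own action. Early broadcast controllers did so with stochastic local rules [1], [2].

Amano, Jimbo, and Fujimoto [3] introduced a deterministic alternative. Each agent integrates the error with a direction-dependent gain and applies a switching function to the result. This function is a relay in the autonomous switching controller (ASC) and is continuous in the autonomous smooth switching controller (ASSC). Their theorems state that the error tends to zero if the plant is strictly positive real (SPR) and the reference is generated by a constant input. They leave the relaxation of the SPR assumption as future work. The multi-output extensions [4], [5] retain this assumption and meet it through an additional feedback loop.

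Classical methods go beyond positive realness in related settings. Low-gain integral control [6], [7] handles stable plants with positive steady-state gain. However, it needs a Lipschitz actuator and a small integrator gain, so it excludes relays. The multipliers of O'Shea, Zames, and Falb [8], [9] apply to memoryless monotone nonlinearities. This matches the ASC when the gains do not depend on the error, because the total input is then a monotone function of the integrated error. With the direction-dependent gains that assign roles to the agents, the input is no longer such a function.

The necessity of multiplier tests has also been studied. Duality can show that no multiplier exists [10], and certain phase conditions yield periodic solutions [11]. The O'Shea–Zames–Falb test is exact after lifting the loop to higher dimensions [12], but it is not necessary for a fixed plant [13].

This paper establishes the following properties of the ASC.

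1) Tracking holds for a class of stable plants strictly larger than the SPR class. If the plant is strictly proper, the reference input may be any measurable signal in an explicit band (Theorem 1).
2) For strictly proper plants in this class, the error vanishes in finite time under a further condition on the gain ratios and the band (Theorem 2).
3) The band is the largest one valid for all strictly proper SPR plants (Theorem 3).
4) The plant class is exactly the one for which tracking, for all admissible gains and constant reference inputs, survives perturbations of small phase (Theorem 4).

We also give a counterexample to the ASSC theorem of [3] and prove a corrected version (Theorem 5).

The main step is to let the constant shares in the storage function of [3] move in time. The resulting multipliers form a subclass of those in [8], [9]. The use of duality to construct oscillations follows the general approach of [10]–[12]. The finite-time argument resembles the contraction argument for suboptimal second-order sliding mode control [14].

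Section II states the problem and Section III gives the results. Section IV contains examples, Section V discusses the scope of the results, and Section VI concludes. The theorems are proved in the Appendix.

## II. PROBLEM FORMULATION

### A. Controlled System

The plant is the single-input single-output system

$$\dot x_p=A_px_p+b_pu_p,\qquad y_p=c_px_p+d_pu_p \tag{1}$$

with transfer function $G(s)$.

**Assumption 1:** $A_p$ is Hurwitz and $G(0)>0$.

The input is supplied by $m$ agents:

$$u_p=\sum_{i=1}^m u_{pi},\qquad U_n^i\le u_{pi}\le U_p^i, \tag{2}$$

where $U_n^i<U_p^i$. Put $U_{\min}=\sum_iU_n^i$ and $U_{\max}=\sum_iU_p^i$. A *level* is a value of $u_p$ obtained when every agent is at one of its two limits.

### B. Control Objective

The reference is generated, from an arbitrary initial state, by

$$\dot x_r=A_px_r+b_pu_r(t),\qquad y_r=c_px_r+d_pu_r(t). \tag{3}$$

**Assumption 2:** $u_r$ is measurable and $|u_r(t)-\bar u|\le\delta$, where

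$$0\le\delta\le D\triangleq\min\{U_{\max}-\bar u,\ \bar u-U_{\min}\}.$$

We write $u_\pm=\bar u\pm\delta$. The setting of [3] is $\delta=0$. A disturbance at the plant input can be absorbed into $u_r$.

Each agent receives only $e\triangleq y_r-y_p$. The objective is $e(t)\to0$ from every initial state and, where possible, $e(t)=0$ after a finite time.

## III. DECENTRALIZED CONTROL USING BROADCAST SIGNAL

With $x=x_r-x_p$ and $v=u_p-u_r$, the error system is

$$\dot x=A_px-b_pv,\qquad e=c_px-d_pv. \tag{4}$$

### A. Autonomous Switching Controller (ASC)

The agents of [3] are

$$\dot\varphi_i=K_i(\varphi_i,e)e,\qquad u_{pi}=\begin{cases}U_p^i,&\varphi_i>0,\\U_n^i,&\varphi_i\le0.\end{cases} \tag{5}$$

**Assumption 3:** There are piecewise continuous functions $L_i$ and constants $\rho_+,\rho_-\ge1$ such that

$$\begin{aligned}K_i(\varphi,e)&\le L_i(\varphi)&&\text{if }\varphi e>0,\\K_i(\varphi,e)&\ge\rho_+L_i(\varphi)&&\text{if }\varphi>0>e,\\K_i(\varphi,e)&\ge\rho_-L_i(\varphi)&&\text{if }\varphi<0<e.\end{aligned} \tag{6}$$

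The functions $K_i$ and $L_i$ are positive, Borel measurable, and locally bounded above and away from zero.

The case $\rho_\pm=1$ is the gain condition used in [3]. Define

$$\rho=\min\{\rho_+,\rho_-\},\qquad\theta=\frac{\rho-1}{\rho+1}.$$

A *solution* consists of locally absolutely continuous $x,\varphi_i$ and measurable $u_{pi}$ on $[0,\infty)$ that satisfy (2), (4), and (5) almost everywhere, with two relaxations. When $\varphi_i=0$, the input $u_{pi}$ may take any value in $[U_n^i,U_p^i]$. Also, $K_i$ may be replaced by any positive $k_i(t)$ obeying (6) along the trajectory. This includes all classical solutions and, if $d_p=0$, all Filippov solutions. If $d_p\ne0$, limits of $e$ are taken outside a null set of times.

A *kernel* is a nonincreasing function $h:(0,\infty)\to[0,\infty)$ with $\|h\|\triangleq\int_0^\infty h\,dt<1$. Its Laplace transform is denoted by $H$. Our condition on the plant is that, for some kernel and some $\mu>0$,

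$$G(j\omega)\ne0\quad\text{and}\quad\operatorname{Re}\frac{1-H(j\omega)}{G(j\omega)}\ge\mu\qquad\text{for all }\omega\in\mathbb R. \tag{7}$$

An SPR plant satisfies (7) with $h=0$. Indeed, the equations [3, (2)] give $2\operatorname{Re}G(j\omega)=X^*QX+|lX+w|^2$, where $X=(j\omega I-A_p)^{-1}b_p$, $Q>0$, and $w^2=2d_p$. The right-hand side is positive and dominates a positive multiple of $|G(j\omega)|^2$.

**Theorem 1**
Suppose that Assumptions 1–3 and (7) hold, and that

$$\delta\le\theta\,\frac{1-\|h\|}{1+\|h\|}\,D. \tag{8}$$

Then every solution with the ASC satisfies $e\in L^2(0,\infty)$. If $d_p=0$ or $\delta=0$, then $e(t)\to0$ as $t\to\infty$.

*Proof:* Appendix A.1. □

Theorem 1 of [3] corresponds to $h=0$, $\delta=0$, and $\rho_\pm=1$. Strictly asymmetric gains give a stronger conclusion.

**Theorem 2**
Suppose that the hypotheses of Theorem 1 hold with $d_p=0$. Let $\ell_-<u_-\le u_+<\ell_+$ for two consecutive levels $\ell_\pm$, and let

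$$\frac{(u_+-\ell_-)(\ell_+-u_-)}{(u_--\ell_-)(\ell_+-u_+)}<\rho_+\rho_-. \tag{9}$$

Then, for every solution, $e(t)=0$ for all sufficiently large $t$.

*Proof:* Appendix A.2. □

For a constant $u_r$ that is not a level, (9) reduces to $\rho_+\rho_->1$. Asymmetry on one side of the switching point is therefore enough.

The next two theorems are converses of Theorem 1. Both hold for any prescribed number of agents and any prescribed input limits. For SPR plants, (8) reads $\delta\le\theta D$, and this bound cannot be improved.

**Theorem 3**
Let $K_i=1$ for $\varphi_ie\ge0$ and $K_i=\rho\ge1$ for $\varphi_ie<0$, and let $\theta D<\delta\le D$. Then there are a strictly proper SPR plant, a reference input satisfying Assumption 2, and a Filippov solution whose error is periodic and not identically zero.

*Proof:* Appendix A.3. □

Positive realness restricts only the phase of a stable plant, so we test (7) against perturbations of small phase. Let $\mathcal D_\varepsilon$ be the set of real rational $\Delta$ such that $\Delta$ and $1/\Delta$ are proper and stable, $\Delta(0)>0$, and

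$$|\arg\Delta(j\omega)|\le\varepsilon\varpi(\omega),\qquad\varpi(\omega)\triangleq|d_p|+\frac1{1+|\omega|}. \tag{10}$$

The weight decays when $d_p=0$ because the phase of a strictly proper SPR plant tends to $-90^\circ$. The plant $G\Delta$ is always realized with a Hurwitz matrix.

**Theorem 4**
Under Assumption 1, the following statements are equivalent.

(a) $G$ satisfies (7) for some kernel and some $\mu>0$.

(b) There is $\varepsilon>0$ such that $e\to0$ for every plant $G\Delta$ with $\Delta\in\mathcal D_\varepsilon$, every ASC satisfying Assumption 3, every constant $u_r\in[U_{\min},U_{\max}]$, and every solution.

If (a) fails, then for every $\varepsilon>0$ the convergence in (b) is violated by a classical periodic solution with two switching instants per period and $U_{\min}<u_r<U_{\max}$.

*Proof:* Appendix A.4. □

### B. Autonomous Smooth Switching Controller (ASSC)

The ASSC is

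$$\dot\varphi_i=K_i(\varphi_i,e)e,\qquad u_{pi}=\sigma_i(\varphi_i). \tag{11}$$

Here $\sigma_i$ is continuous and nondecreasing. It equals $U_n^i$ for $\varphi_i\le\varphi_{ni}$ and $U_p^i$ for $\varphi_i\ge\varphi_{pi}$, where $\varphi_{ni}\le0\le\varphi_{pi}$.

Theorem 2 of [3] asserts convergence for SPR plants under the same gain condition as for the ASC. Section IV.C gives a counterexample. The gap is in [3, (A.34)], where the integral of the positive part of a derivative is evaluated as if it were the integral of the derivative itself. Convergence is restored if the gain is independent of the error inside the interpolation interval.

**Theorem 5**
Suppose that Assumptions 1–3 and (7) hold with $\delta=0$. Let the gain of agent $i$ equal $L_i(\varphi_i)$ whenever $\varphi_{ni}<\varphi_i<\varphi_{pi}$. Then every solution with the ASSC satisfies $e(t)\to0$.

*Proof:* Appendix A.5. □

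## IV. NUMERICAL EXAMPLES

The examples below are evaluated analytically.

### A. A Plant That Is Not Positive Real

For $\beta>1$, let

$$G(s)=\frac{(s+1)^2}{(s+\beta)^3},\qquad h(t)=(\beta-1)\exp(-\beta t).$$

Then $\|h\|=1-1/\beta$ and

$$\frac{1-H(s)}{G(s)}=s+2\beta-1+\frac{(\beta-1)^2}{s+1},$$

so (7) holds with $\mu=2\beta-1$. The phase of $G(j\sqrt\beta)$ is $\pi-5\arctan(1/\sqrt\beta)$. It is about $151^\circ$ for $\beta=100$ and tends to $180^\circ$ as $\beta\to\infty$. Nevertheless, every ASC satisfying Assumption 3 achieves tracking for every feasible constant $u_r$.

### B. Time-Varying Reference Inputs

Take the SPR plant $G(s)=(75s+4900)/(s^2+98s+4900)$ of [3], with ten agents whose limits are $0$ and $3$. Choose gains with $\rho_\pm=3$.

By Theorem 1, $e\to0$ for every measurable $u_r$ with values in $[7.5,22.5]$, however fast it varies. If the values lie in $[10,11]$, the adjacent levels are $9$ and $12$, and (9) reads $4<9$. The error then vanishes in finite time.

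### C. A Counterexample for the ASSC

Let $G(s)=1/(s+1)$, $m=1$, $u_r=1$, and $\sigma(\varphi)=\min\{\max\{\varphi,0\},2\}$. Let $K=100$ if $\varphi e\ge0$ and $\varphi<1$, and $K=400$ otherwise. All hypotheses of [3, Theorem 2] hold. We show that $e\to0$ only for the equilibrium solution.

Suppose that $e\to0$. Since $\dot e=-e-v$ is uniformly continuous, Barbalat's lemma gives $v\to0$. Hence, eventually,

$$\dot e=-e-v,\qquad\dot v=ke,$$

where $k=100$ in the quadrant $e>0>v$ and $k=400$ in the other three. The vector field is linearly bounded, so the origin is not reached in finite time.

Let $(R,\vartheta)$ be the polar coordinates of $(\sqrt k\,e,v)$. Within each quadrant, $\dot R\ge-R$ and $\dot\vartheta\ge\sqrt k-1/2$. One revolution therefore takes at most $\pi/19+\pi/13<0.41$. The radius $R$ doubles on crossing the half-axis $v=0$, $e>0$, and is continuous at the other crossings. Each revolution thus multiplies $R$ by at least $2\exp(-0.41)>1.3$, which contradicts convergence.

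## V. DISCUSSION

The asymmetry of the gains was introduced in [3] to assign roles to the agents. For the ASC, it also provides tolerance to fast reference variations and finite-time convergence. For the ASSC, the same asymmetry can inject energy if it is used inside the interpolation interval.

The converse results have a definite scope. Theorem 3 concerns the SPR class as a whole. A particular plant may allow a wider band, and (8) is not claimed to be sharp for $h\ne0$. In Theorem 4, the perturbation is small in phase but may be large in gain, and the destabilizing agent gain depends on both $\varphi_i$ and $e$. A single unperturbed plant, or a restricted family of gains, may achieve tracking without (7).

## VI. CONCLUSION

The two-valued broadcast controller of [3] achieves tracking for all stable plants satisfying (7), and this class is exact when a phase margin is required. For strictly proper plants, it tolerates arbitrary reference inputs in the band (8), which is sharp over the SPR class, and it converges in finite time under (9). For constant reference inputs, the smooth controller covers the same plant class once its gains are restricted as in Theorem 5. Multi-output plants are not treated here.

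## APPENDIX

Put $\psi_i=\int_0^{\varphi_i}d\xi/L_i(\xi)$ and $\psi_i^\pm=\max\{\pm\psi_i,0\}$. Then $\dot\psi_i=k_ie/L_i(\varphi_i)$ almost everywhere. On the set $\{\varphi_i=0\}$, we have $\dot\varphi_i=0$ almost everywhere, and hence $e=0$ almost everywhere. In the convolutions with $h$, signals are zero for $t<0$.

### A.1 Proof of Theorem 1

Choose $\lambda\in[0,1]$ so that the shares $\bar u_i=U_n^i+\lambda(U_p^i-U_n^i)$ sum to $\bar u$. Put

$$v_i=u_{pi}-\bar u_i,\qquad\beta_i=\theta(1-\|h\|)\min\{U_p^i-\bar u_i,\ \bar u_i-U_n^i\}.$$

Then $\sum_i\beta_i=\theta(1-\|h\|)D$.

**Lemma 1:** For every $T\ge0$,

$$\int_0^T(v_i-h*v_i)e\,dt\ge\beta_i\int_0^T|e|\,dt-(U_p^i-U_n^i)|\psi_i(0)|. \tag{A.1}$$

*Proof:* We may assume that $h$ is bounded, since the general case follows by using $\min\{h,n\}$ and letting $n\to\infty$. Define the moving share $r_i=\bar u_i+h*v_i$. It is Lipschitz, and almost everywhere

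$$\dot r_i(t)=\int_{(0,\infty)}\big(v_i(t)-v_i(t-\tau)\big)\,(-dh(\tau)).$$

The measure $-dh$ is nonnegative. When $\varphi_i>0$, the signal $v_i$ takes its largest possible value, so $\dot r_i\ge0$. Likewise, $\dot r_i\le0$ when $\varphi_i<0$.

Put $a_+=U_p^i-r_i$ and $a_-=r_i-U_n^i$. Then $a_+\ge(1-\|h\|)(U_p^i-\bar u_i)$ and $a_-\ge(1-\|h\|)(\bar u_i-U_n^i)$. Thus $\beta_i\le\theta a_\pm$, which is equivalent to

$$\rho(a_\pm-\beta_i)\ge a_\pm+\beta_i. \tag{A.2}$$

Consider the storage function

$$V_i=(a_+-\beta_i)\psi_i^++(a_--\beta_i)\psi_i^-\ge0.$$

The terms of $\dot V_i$ containing $\dot r_i$ are nonpositive. If $\varphi_i>0$ and $e\ge0$, then (6) gives $\dot V_i\le(a_+-\beta_i)e$. If $\varphi_i>0>e$, then (6) and (A.2) give

$$\dot V_i\le\rho(a_+-\beta_i)e\le(a_++\beta_i)e.$$

In both cases, $\dot V_i\le(u_{pi}-r_i)e-\beta_i|e|$. The case $\varphi_i<0$ is symmetric, and both sides vanish almost everywhere on $\{\varphi_i=0\}$. Since $u_{pi}-r_i=v_i-h*v_i$, integration gives (A.1). □

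Let $q=v-h*v$, which is bounded. We have $v=\sum_iv_i-(u_r-\bar u)$. By (8), the last term contributes at most $(1+\|h\|)\delta\le\sum_i\beta_i$ to $q$ in absolute value. Summing (A.1) therefore gives

$$\int_0^Tqe\,dt\ge-C_0 \tag{A.3}$$

with $C_0$ independent of $T$.

Since $\|h\|<1$, the function $F=G/(1-H)$ defines a bounded causal operator on $L^2$. By (7), $\operatorname{Re}F\ge\mu|F|^2$ on the imaginary axis. Let $q_T$ be $q$ truncated to $[0,T]$, and let $e_f(t)=c_p\exp(A_pt)x(0)$. Then $Fq_T=e_f-e$ on $[0,T]$. Parseval's identity yields

$$\mu\|Fq_T\|_2^2\le\int_0^Tq(e_f-e)\,dt\le\|q\|_\infty\|e_f\|_1+C_0. \tag{A.4}$$

Hence $e\in L^2$. If $d_p=0$, then $\dot e$ is bounded, and $e\to0$ by Barbalat's lemma.

Now let $d_p\ne0$ and $\delta=0$. Letting $\omega\to\infty$ in (7) gives $d_p>0$. Also, $|F(j\omega)|$ is bounded away from zero, so (A.4) gives $q\in L^2$. Consequently, $v\in L^2$ and $x\to0$.

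Let $v_*$ be the smallest nonzero distance from $u_r$ to a level. Choose $T_0$ with $|c_px|\le d_pv_*/2$ for $t\ge T_0$. Let $\underline v(t)$ and $\overline v(t)$ be the values of $v$ obtained by placing all agents with $\varphi_i(t)=0$ at their lower and upper limits, respectively.

The set $O=\{t>T_0:\underline v(t)>0\}$ is open, and $e\le-d_pv_*/2$ almost everywhere on it. On each component of $O$, all $\varphi_i$ decrease, so $\underline v$ is also positive at the left endpoint. That endpoint must therefore be $T_0$. Thus $O$ is empty or a single interval, and it is bounded because $e\in L^2$. The same argument applies to $\{t>T_0:\overline v(t)<0\}$.

Hence $\underline v\le0\le\overline v$ eventually. At almost every such time with $e\ne0$, no $\varphi_i$ vanishes, so $v=\underline v=\overline v=0$. It follows that $|e|\le|c_px|\to0$. □

### A.2 Proof of Theorem 2

The following lemma is also used in Appendix A.4.

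**Lemma 2:** Let Assumption 1 hold. For $\omega>0$, let $M(j\omega)$ be continuous and nonzero, with argument in $[0,\pi/2]$. Suppose that

$$\left|\arg\frac{G(j\omega)}{M(j\omega)}\right|\le\frac\pi2-\vartheta(\omega)\qquad\text{whenever }G(j\omega)\ne0,$$

where $\vartheta$ is positive and continuous. Then $G$ has no zeros in $\operatorname{Re}s\ge0$ and has relative degree at most one. Its continuous argument, started from $0$ at $\omega=0$, stays in $(-\pi/2,\pi)$ for $\omega>0$.

*Proof:* At an imaginary zero of odd order, $G/|G|$ would change sign, contrary to the bound. Thus all imaginary zeros have even order, and $G/|G|$ extends continuously across them. Its continuous argument stays in $(-\pi/2,\pi)$.

Let $n_r$ be the relative degree. Let $n_+$ and $n_0$ count, with multiplicity, the zeros in the open right half-plane and on the imaginary axis. The argument tends to $-(n_r+2n_++n_0)\pi/2$ as $\omega\to\infty$. Hence $n_r+2n_++n_0\le1$. Since $n_0$ is even, the claims follow. □

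Under (7), Lemma 2 applies with $M=1-H$. Indeed, $\operatorname{Re}M>0$, and $\operatorname{Im}M(j\omega)=\int h(t)\sin\omega t\,dt\ge0$ because $h$ is nonincreasing.

Since $d_p=0$, it follows that $g\triangleq c_pb_p>0$. The characteristic polynomial of the zero dynamics is proportional to $\det(sI-A_p)G(s)$ and is therefore Hurwitz. Thus $e\to0$, which holds by Theorem 1, implies $x\to0$. Write

$$\dot e=g(\tilde u-u_p),\qquad\tilde u=u_r+c_pA_px/g. \tag{A.5}$$

Enlarge $[u_-,u_+]$ slightly, preserving (9) and $\ell_-<u_-\le u_+<\ell_+$. Then $\tilde u(t)\in[u_-,u_+]$ for all $t$ beyond some $T_0$.

Call a maximal open interval on which $e\ne0$ a *lobe*, and call the integral of $|e|$ over it its *area*. We establish three facts for positive lobes. The corresponding facts for negative lobes follow by symmetry.

*1) Length.* On a positive lobe, all $\varphi_i$ increase strictly, so $u_p$ is nondecreasing and takes values among the levels. After $T_0$, (A.5) gives

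$$|\dot e|\ge c_0\triangleq g\min\{u_--\ell_-,\ \ell_+-u_+\},$$

and $\dot e$ changes sign at most once. Since $e$ is bounded, every lobe is bounded. A positive lobe contained in $[T_0,\infty)$ starts with $u_p\le\ell_-$. If its area is $S$, its length is at most $2\sqrt{S/c_0}$.

*2) Predecessor.* Let a positive lobe start at $t_0>T_0$. Just after $t_0$, every agent with $\varphi_i(t_0)\ge0$ is at its upper limit. The other agents are at their lower limits on both sides of $t_0$. Hence $u_p\le\ell_-$ also just before $t_0$, where consequently $\dot e\ge c_0$. A negative lobe therefore ends at $t_0$.

*3) Contraction.* Let a positive lobe in $[T_0,\infty)$ of area $S$ be followed immediately by a negative lobe of area $S'$. Parametrize both by the area $y$ measured from their common endpoint. Denote the corresponding values of $u_p$ by $f(y)$ and $\tilde f(y)$. Integrating $\frac d{dt}(e^2/2)=g(\tilde u-u_p)e$ over each lobe gives

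$$\int_0^Sf\,dy\le u_+S,\qquad\int_0^{S'}\tilde f\,dy\ge u_-S'.$$

By (6), $\psi_i^+$ grows at rate at most $|e|$ in the first lobe. In the second, it decreases at rate at least $\rho_+|e|$ while it is positive. An agent at its lower limit at position $\rho_+y$ of the first lobe is thus at its lower limit at position $y$ of the second. Hence $\tilde f(y)\le f(\rho_+y)$ for almost every $y<\min\{S',S/\rho_+\}$.

If $S'>S/\rho_+$, then $\tilde f\le\ell_-$ beyond $S/\rho_+$, because $\tilde f$ is nonincreasing and the first lobe starts with $u_p\le\ell_-$. Therefore,

$$u_-S'\le u_+\frac S{\rho_+}+\ell_-\Big(S'-\frac S{\rho_+}\Big),$$

that is,

$$S'\le\frac{u_+-\ell_-}{u_--\ell_-}\,\frac S{\rho_+}. \tag{A.6}$$

This bound is trivial if $S'\le S/\rho_+$. For a negative lobe followed by a positive one, the factor is $(\ell_+-u_-)/[\rho_-(\ell_+-u_+)]$. By (9), the product of the two factors is less than one.

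Now take any lobe starting after $T_0$ and follow its predecessors. While they lie in $[T_0,\infty)$, their areas are bounded below by fact 3). So are their lengths, since $e$ is bounded. After finitely many steps we reach a lobe $(t',t'')$ with $t'\le T_0<t''$, and there is at most one such lobe.

All lobes meeting $(T_0,\infty)$ therefore form one chain of adjacent intervals. Their areas decay geometrically, so their total length is finite by fact 1). After the chain ends, $e$ is identically zero. □

### A.3 Proof of Theorem 3

Agents with equal gains and equal states act as one agent. We may therefore take $m=1$ and, after a shift and a scaling, $[U_{\min},U_{\max}]=[0,1]$. By symmetry, let $\bar u\ge1/2$. Then $1-u_-\le u_+$, and $\delta>\theta D$ is equivalent to $\rho(1-u_+)<1-u_-$. Choose $\kappa$ with

$$1-u_+<\kappa,\qquad\rho\kappa<1-u_-.$$

Define an odd triangular wave by $z(t)=-\kappa t$ on $[-1,1]$ and $z(t+2)=-z(t)$. The function $\rho z(t)-z(t-1)$ is linear between integers. Its values at $0,1,2,3$ are $-\kappa,-\rho\kappa,\kappa,\rho\kappa$.

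Let $b\ge0$ be smooth and $4$-periodic, with unit integral over a period. Let it be positive exactly on $(-\eta,\eta)$ modulo $4$. Put

$$e(t)=\rho b(t)-b(t-1),\qquad u_0(t)=\int_0^4z(t-\tau)e(\tau)\,d\tau.$$

For small $\eta$, $u_0$ is uniformly close to $\rho z(t)-z(t-1)$. Thus $u=u_0$ satisfies

$$\begin{aligned}u_--1&<u<u_+-1&&\text{on }[-\eta,1+\eta],\\u_--1&<u<u_+&&\text{everywhere}.\end{aligned} \tag{A.7}$$

Because $z$ is odd, the Fourier coefficient of $u_0$ at $\omega_k=k\pi/2$ is $jy_k$ times that of $e$, with $y_k$ real and $y_0=0$. For small $r,\epsilon>0$, define

$$Z(s)=\epsilon(s+1)+\sum_{1\le k\le N,\ y_k\ne0}\frac{r(s+\epsilon)}{(s+\epsilon)^2+\omega_k^2+r\omega_k/y_k}.$$

The function $Z(s-\epsilon)$ is positive real, so $G=1/Z$ is strictly proper and SPR.

At $\epsilon=0$, we have $Z(j\omega_k)=jy_k+O(r)$ for $|k|\le N$, and $Z(j\omega_k)=O(r)$ uniformly for $|k|>N$. For fixed $r$, a positive $\epsilon$ changes these values by $O(\epsilon(1+|k|))$. The Fourier coefficients of $e$ decay faster than any power. Choose $N$ large, then $r$ small, and then $\epsilon$ small. The periodic function $u=Ze$ is then uniformly close to $u_0$ and satisfies (A.7). The periodic response of $G$ to $u$ is $e$.

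Start the agent from $\varphi(-\eta)=0$. Its state rises to $\rho$ during the first pulse and returns to zero at $t=1+\eta$. On this interval $u_p=1$, and we set $u_r=u+1\in[u_-,u_+]$.

For the rest of the period, $\varphi=e=0$, so every $u_p\in[0,1]$ is allowed. There we set $u_r=\max\{u,u_-\}$ and $u_p=u_r-u$. Both are admissible by (A.7). Thus $u_r-u_p=u$ throughout, which gives the required solution. □

### A.4 Proof of Theorem 4

**(a) implies (b).** Lemma 2 gives $|G(j\omega)|\ge c_1\varpi(\omega)$ for some $c_1>0$. Since $|1-H|\le2$, (7) implies

$$\cos\arg\frac{1-H}{G}\ge\frac{\mu c_1\varpi}2.$$

If $\varepsilon\le\mu c_1/4$, replacing $G$ by $G\Delta$ reduces this cosine by at most half. Hence $G\Delta$ satisfies (7) with the constant $\mu/(2\sup_\omega|\Delta(j\omega)|)$, and Theorem 1 applies.

**Failure of (a) yields a periodic solution.** Suppose that (a) fails. It suffices to treat $\varepsilon$ so small that $\varepsilon\varpi<\pi/2$. Let

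$$\Sigma(\omega)=\{z\ne0:|\arg z|<\varepsilon\varpi(\omega)\}.$$

As in Appendix A.3, take one agent with limits $0$ and $1$.

*Step 1: Separation.* Define

$$N_\tau(s)=\frac1{\min\{\tau,1\}}\left(1-\frac{1-\exp(-s\tau)}{s\tau}\right),\qquad N_0(s)=\frac s2,\qquad N_\infty(s)=1.$$

This family is jointly continuous for $\tau\in[0,\infty]$, $\operatorname{Re}s\ge0$, and $s\ne0$. It satisfies $|N_\tau|\le2/\min\{\tau,1\}$, and also $|N_\tau(s)|\le|s|/2$ if $\tau\le1$. Its real part is positive for $\operatorname{Re}s>0$. For $\omega>0$, $N_\tau(j\omega)$ is a nonzero point of the closed first quadrant.

We claim that there are finitely many $\omega_k>0$ and $z_k\in\Sigma(\omega_k)$ with

$$\sum_k\operatorname{Re}\big[\overline{N_\tau(j\omega_k)}\,z_kG(j\omega_k)\big]<0\qquad\text{for all }\tau\in[0,\infty]. \tag{A.8}$$

Suppose not. Such sums form a convex cone in $C([0,\infty])$ that misses the open cone of negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $[0,\infty]$ against which every such sum has nonnegative integral.

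Put $M=\int N_\tau\,d\nu(\tau)$. Then $\operatorname{Re}[\overline{M(j\omega)}zG(j\omega)]\ge0$ for all $\omega>0$ and $z\in\Sigma(\omega)$. Hence Lemma 2 applies with $\vartheta=\varepsilon\varpi$. Since $|G|/\varpi$ is bounded, there is $c_2>0$ with

$$\operatorname{Re}\frac{M(j\omega)}{G(j\omega)}\ge\frac{|M|\sin(\varepsilon\varpi)}{|G|}\ge c_2|M(j\omega)|,\qquad\omega>0. \tag{A.9}$$

We will convert $M$ into a kernel satisfying (7). On $(0,\infty]$, put $d\tilde\nu=d\nu/\min\{\tau,1\}$.

Suppose first that $d_p=0$. The function $\arg M-\arg G$ is bounded and harmonic in the right half-plane. By Lemma 2 and (A.9), its boundary values lie in $[-\pi/2,\pi/2]$, except possibly at $0$ and $\infty$. The maximum principle for bounded harmonic functions gives $\operatorname{Re}(M/G)\ge0$ in the half-plane. By Harnack's inequality, $M(s)/G(s)=O(s)$ as $s\to+\infty$ along the real axis. Thus $M(s)$ stays bounded there. Fatou's lemma shows that $\nu(\{0\})=0$ and that $\tilde\nu$ is finite.

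Suppose next that $d_p\ne0$. Then $d_p>0$ by Lemma 2. Dominated convergence gives $M(j\omega)=\nu(\{0\})j\omega/2+o(\omega)$, so (A.9) again forces $\nu(\{0\})=0$.

In both cases, Fatou's lemma gives $\liminf_{\omega\to\infty}\operatorname{Re}M(j\omega)>0$. Thus $|M(j\omega)|$ is bounded away from zero outside any neighborhood of $\omega=0$. Moreover, $\operatorname{Re}(1/G(j\omega))$ is bounded, and it is positive at $\omega=0$. For small $\alpha>0$, (A.9) therefore implies

$$\inf_{\omega>0}\operatorname{Re}\frac{M(j\omega)+\alpha}{G(j\omega)}>0. \tag{A.10}$$

If $d_p>0$, we still have to make $\tilde\nu$ finite. Since $M=o(\omega)$ and $\operatorname{Im}(1/G)=O(1/\omega)$, there is $\Omega$ such that

$$\operatorname{Re}\frac1G\ge\frac1{2d_p},\qquad|M|\left|\operatorname{Im}\frac1G\right|\le\frac\alpha{4d_p}\qquad\text{for }\omega\ge\Omega.$$

Delete the part of $\nu$ on $(0,\eta)$, with $\eta<1$. The new $M$ stays in the closed first quadrant, and its modulus does not increase. The real part in (A.10) is thus at least $\alpha/(4d_p)$ for $\omega\ge\Omega$. For $\omega\le\Omega$, $M$ changes by at most $\nu((0,\eta))\Omega/2$. Hence (A.10) persists for small $\eta$, and $\tilde\nu$ is now finite.

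Let $B=\alpha+\tilde\nu((0,\infty])$. Then $(M+\alpha)/B=1-H$, where

$$h(t)=\frac1B\int_{(t,\infty)}\frac{d\tilde\nu(\tau)}\tau$$

is a kernel. By (A.10), symmetry, and continuity, it satisfies (7). This contradiction proves (A.8).

*Step 2: A periodic error signal.* Inequality (A.8) survives small changes of the data and the addition of small terms. We may therefore assume that $\omega_k=k\omega_1$ for $k=1,\dots,N$ and that $G(j\omega_1)\ne0$. Put $T=2\pi/\omega_1$ and

$$p(t)=-\sum_{k=1}^N\operatorname{Re}\big[z_kG(j\omega_k)\exp(j\omega_kt)\big],\qquad e_0=p-p(0).$$

The cases $\tau=\infty$, $\tau=0$, and $0<\tau<\infty$ of (A.8) read, respectively,

$$p(0)>0,\qquad\dot e_0(0)<0,\qquad\int_0^\tau e_0\,dt<0. \tag{A.11}$$

We may also assume that distinct critical points of $p$ in one period have distinct values. Indeed, changing $z_1$ adds an arbitrary small term $a\cos\omega_1t+b\sin\omega_1t$. By Sard's theorem, almost every such term makes all critical points $t_l$ nondegenerate. The critical values are then locally smooth in $(a,b)$, with pairwise distinct gradients $(\cos\omega_1t_l,\sin\omega_1t_l)$. A further small change separates them.

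Consider the maximal open interval ending at $T$ on which $e_0>0$. Fix a point $t_a$ in it before the unique maximizer of $e_0$ on that interval. For small $\eta>0$, put $I_+=[-2\eta,\eta]$ and $I_-=[\eta,T-2\eta]$. By (A.11) and the distinctness of the critical values, $e=e_0$ has the following properties.

(i) On $I_+$: $\dot e<0$, $e(-2\eta)>0>e(\eta)$, and $\int_{I_+}e\,dt>0$.

(ii) On $I_-$: $e(\eta)<0$, and $\int_\eta^te\,d\tau<0$ for $t>\eta$.

(iii) On $[t_a,T-2\eta]$: $e>0$, and the maximum $e^*$ is attained at neither endpoint.

(iv) On $[\eta,t_a]$: $|e-e^*|+|\dot e|>0$.

These properties persist under perturbations that are small in $C^1(I_+)$ and $C^1(I_-)$, where one-sided values are used at the endpoints.

*Step 3: The plant perturbation.* Let $u_p$ be the $T$-periodic indicator of $I_+$, with Fourier coefficients $\chi_k$. Set $u_r=\chi_0/2\in(0,1)$ and $u=u_r-u_p$. Write $\omega_k=k\omega_1$ for all integers $k$, and define

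$$\lambda_0=\frac{2p(0)}{G(0)\chi_0}>0,\qquad\lambda_k=\overline{\lambda_{-k}}=\frac{z_k}{2\chi_k}\quad(1\le k\le N).$$

Since $\chi_k/\chi_0\to1$ as $\eta\to0$, we can fix $\eta$ so that also $\lambda_k\in\Sigma(\omega_k)$ for $|k|\le N$. The Fourier coefficients $\hat u_k$ of $u$ satisfy

$$\sum_{|k|\le N}\lambda_kG(j\omega_k)\hat u_k\exp(j\omega_kt)=e_0(t). \tag{A.12}$$

Fix $\gamma>0$. There is a rational function $E_k$ that maps the closed right half-plane, including $\infty$, into $\Sigma(\omega_k)$ and satisfies $E_k(0)=\lambda_k/\gamma$ and $E_k(\infty)=1$. If these two values coincide, take $E_k=1$. Otherwise, map the sector onto a half-plane by a power. The images of the two values lie on the boundary of a closed disc inside that half-plane. A Möbius map onto this disc, followed by the inverse power, has the required values and range. Approximate it uniformly by a polynomial in $1/(s+1)$, and restore the two values by a small correction that is affine in $1/(s+1)$.

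We choose $E_{-k}(s)=\overline{E_k(\bar s)}$. For $k=0$, this symmetry is obtained by averaging, since the sector is convex. Define the real rational functions

$$\Delta_n(s)=\gamma\prod_{|k|\le N}E_k\big(n(s-j\omega_k)\big).$$

Both $\Delta_n$ and $1/\Delta_n$ are proper and stable, and $\Delta_n(j\omega_k)\to\lambda_k$ for $|k|\le N$.

The modulus of the argument of the $k$th factor is bounded by a constant strictly below $\varepsilon\varpi(\omega_k)$. Outside any fixed neighborhood of $\omega_k$, it is $O\big(1/[n(1+|\omega|)]\big)$. Taking small disjoint neighborhoods shows that $\Delta_n\in\mathcal D_\varepsilon$ for large $n$.

For large $n$, the function $\Delta_n-\gamma$ is analytic on $|s|>(N+\frac12)\omega_1$ and vanishes at $\infty$. It tends to zero uniformly on that set. Cauchy's estimates give

$$\Delta_n(s)-\gamma=\frac{a_n}s+O\Big(\frac{b_n}{|s|^2}\Big)\quad\text{for }|s|\ge(N+1)\omega_1,\qquad a_n,b_n\to0. \tag{A.13}$$

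Let $u_>$ be the part of $u$ with harmonics $|k|>N$. The periodic response $e$ of $G\Delta_n$ to $u$ is the sum of three terms.

- The harmonics $|k|\le N$ tend to $e_0$ in $C^1$, by (A.12).
- The term $\gamma Gu_>$ is $\gamma$ times a fixed function that is $C^1$ on each of $I_\pm$.
- The term $G(\Delta_n-\gamma)u_>$ tends to zero in $C^1(I_\pm)$. Indeed, $\hat u_k=O(1/|k|)$. By (A.13), the term tends to zero uniformly, and its derivative is $d_pa_nu_>$ plus a uniformly vanishing function.

Choose $\gamma$ small and then $n$ large. The response $e$ then satisfies (i)–(iv).

*Step 4: The gain.* It remains to find a gain for which this $e$ produces this $u_p$. For $\varphi>0>e$, let $K$ be the ratio of the positive area to the negative area of $e$ on $I_+$. This ratio exceeds one by (i). Define the compact curve

$$\Gamma=\Big\{\Big(\int_\eta^te\,d\tau,\ e(t)\Big):\eta\le t\le t_a\Big\}.$$

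For $\varphi<0<e$, let

$$K(\varphi,e)=1+\kappa\min\{1,\operatorname{dist}((\varphi,e),\Gamma)\},\qquad\kappa\ge0. \tag{A.14}$$

Let $K=1$ elsewhere. Assumption 3 holds with $L=1$ and $\rho_\pm=1$.

Start from $\varphi(-2\eta)=0$. By (i), $\varphi$ is positive inside $I_+$ and returns to zero at $\eta$. By (ii), it is then negative up to $t_a$, and $(\varphi,e)$ follows $\Gamma$, where $K=1$.

On $[t_a,T-2\eta]$, solve $\dot\varphi=Ke$ using formula (A.14) for all real $\varphi$. The solution is strictly increasing. Its final value is continuous in $\kappa$, and it is negative for $\kappa=0$ by (ii). We show that it tends to $+\infty$ with $\kappa$.

By (ii)–(iv), the part of $\Gamma$ in a thin strip around $e=e^*$ consists of finitely many $C^1$ graphs $\varphi=F_l(e)$, possibly none. At an interior maximizer from (iii), $\dot e=0$. Hence there is a short interval $J$ around it, independent of $\kappa$, on which $e(t)$ stays in the middle half of the strip and

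$$\frac d{dt}\big[\varphi-F_l(e)\big]\ge e-F_l'(e)\dot e\ge\frac{e^*}2\qquad\text{for every }l.$$

The time in $J$ spent within distance $\xi$ of $\Gamma$ is therefore $O(\xi)$, uniformly in $\kappa$. For some fixed $\xi\in(0,1)$, the distance is at least $\xi$ on half of $J$. The increase of $\varphi$ is then at least $\kappa\xi|J|\min_Je/2$, which tends to infinity.

Some $\kappa$ thus gives $\varphi(T-2\eta)=0$. For this gain, $\varphi$ is periodic, positive inside $I_+$, and negative inside $I_-$. The agent produces $u_p$, and we obtain the claimed periodic solution. □

### A.5 Proof of Theorem 5

There is a probability measure $\pi_i$ on $[\varphi_{ni},\varphi_{pi}]$ such that

$$\sigma_i(\varphi)=\int\big[U_n^i+(U_p^i-U_n^i)\mathbf 1_{\{\varphi>a\}}\big]\,d\pi_i(a).$$

For each $a$ in this interval, the variable $\varphi_i-a$ satisfies (6) at almost every time, with $\rho_\pm=1$ and the function $L_i(\cdot+a)$. Inside the interval, the gain equals $L_i(\varphi_i)$. Outside it, $\varphi_i-a$ and $\varphi_i$ have the same sign. At its endpoints, $e=0$ almost everywhere.

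Lemma 1 thus applies to each relay in the integral, with $\beta_i=0$ and a constant that is bounded in $a$. Integrating with respect to $\pi_i$ and summing over $i$ gives (A.3). Then (A.4) gives $e\in L^2$.

Both $e$ and $\dot x$ are bounded. The variable $\varphi_i$, clipped to $[\varphi_{ni},\varphi_{pi}]$, is Lipschitz in time, so $u_{pi}$ is uniformly continuous. Hence $e$ is uniformly continuous, and Barbalat's lemma gives $e\to0$. □
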